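# A recurrent neural network that recalls extensively many noisy patterns while learning from its own activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully connected network of $N$ binary neurons is studied in which a symmetric, local learning rule acts at every time step, both on the input and on the states that the net generates itself. The input consists of arbitrary patterns, in arbitrary order, with independent bit errors at a fixed rate strictly between $0$ and $1/2$. For suitable parameters, and with exponentially small failure probability, any pattern that occurred a certain fixed number of times among the last $\alpha N$ inputs is recalled up to a prescribed small fraction of errors. Recall ends in an exact fixed point, and a new random pattern is left almost unchanged. The net may run freely for $\exp(c\sqrt N)$ steps between inputs, provided that a small fraction of its neurons can be switched by input only. Without such neurons, approximate recall is proved for pauses of at most $N$ steps, at the price of a factor logarithmic in their length.

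**Keywords:** recurrent neural network, double dynamics, local learning rule, noisy patterns, storage capacity, recognition

## 1. Introduction

The aim of this article is to exhibit a neural net that provably works as an associative memory although its synapses are never frozen. Heerema and van Leeuwen [1] explained why a biological memory has to be of this kind. A listener hears only imperfect versions of a word, and a synapse cannot tell whether the activity it sees belongs to learning or to retrieval. The net must therefore extract the word from its variants, and it must do so while also learning its own responses.

The second requirement is the difficult one. A wrong response is stored like any other state, and so becomes more likely the next time. Moreover, a net that is left alone learns from itself for much longer than it learns from the world.

For fixed synapses, the storage of order $N$ random patterns with few errors was proved by Newman [4] and by Komlós and Paturi [5]. Local rules leading to pseudo-inverse weights [2, 6], and learning from noisy examples [1, 3, 7], have been analysed when all training states are supplied from outside. There are also rigorous results on Hebbian assemblies, for well-separated classes that are trained one after another [8].

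Nets in which neurons and synapses drive each other are said to have double dynamics. They have been studied with Lyapunov functions [9], replicas [10] and dynamical mean-field theory [11]. Closest to our question are the mean-field analyses [12, 13], which follow one retrieval in a net whose long-term memories were installed beforehand. In [1] itself, retrieval with changing synapses was studied numerically. We know of no earlier proof that a net with pairwise synapses can acquire and maintain order $N$ memories under double dynamics.

We give such a proof for a symmetric relative of the rule of [1]. That rule contains a factor depending on the post-synaptic potential. Ours contains the same factor for both neurons, together with a local normalization.

Fix a noise level $0<b<1/2$ and a tolerance $\delta>0$. We find constants $k$ and $\alpha$ such that, with high probability, a word heard $k$ times among the last $\alpha N$ stimuli is recalled from a fresh noisy version with at most $\delta N$ errors. The words may be correlated, may drift, and may be chosen by an adversary who sees the weights. Only the noise has to be random. The net is fully connected, and a fraction less than $\delta$ of its neurons keep their state between stimuli, for pauses of up to $\exp(c\sqrt N)$ steps.

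The proof rests on three facts. The learning term never raises the energy of any pattern, so it does no direct harm even when the learned state is wrong. The normalization causes forgetting, but only in proportion to what is learned. Finally, an entire free run causes only a bounded amount of forgetting. For this last fact the noise in the input is an asset, since it marks each run with a direction that the net has not learned before.

The article is organized as follows. In section 2 we introduce the rule and bound the effect of a free run on the weights. In section 3 we deduce storage, retrieval and recognition, arriving at Theorems 1 and 2. We also show there that the order $N$ is optimal, and that neither Hebb's rule nor the rule with only a post-synaptic factor gives the same guarantee.

## 2. The weights of a network that learns from its own states

The state of the net is $x\in\{-1,1\}^N$ and its weights form a matrix $W=(w_{ij})$. We write $d$ for the Hamming distance, $\|\cdot\|$ for the Euclidean norm, and $X\preceq Y$ if $Y-X$ is positive semidefinite. With a fixed self-coupling $s$ and a margin $\kappa=1+s$, the stability coefficients and residuals are

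$$\gamma_i=s+x_i\sum_j w_{ij}x_j,\qquad r_i=(\kappa-\gamma_i)x_i. \tag{1}$$

Thus $r=Ax$, where $A=I-W$. For $\pm1$ neurons the energy saving rule of [1, 2] takes the form

$$\Delta w_{ij}=\lambda\, r_ix_j. \tag{2}$$

It is obtained from the smallest change of the weights that makes all $\gamma_i$ equal to $\kappa$, by replacing a non-local prefactor with a constant $\lambda$.

### 2.1. An energy saving learning rule for reciprocal connections

Let $W$ be symmetric. We call $Q(y)=y\cdot Ay$ the energy of a vector $y$, and write $E=Q(x)$ for the energy of the current state.

We repeat the reasoning behind (2), but admit only changes that raise no energy, that is, $\Delta W\succeq0$. If $\Delta Wx=r\neq0$, the Cauchy–Schwarz inequality gives $(y\cdot r)^2\le E\,(y\cdot\Delta Wy)$ for all $y$. The smallest such change is therefore $rr^{T}/E$. This is Greville's recursion for the projection rule [14, 15], which is closely related to the novelty filter of Kohonen and Oja [16]. The use of both local fields also occurs in Storkey's rule [18].

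We replace $1/E$ by a constant and add a multiplicative normalization, in the manner of Oja [17]:

$$w_{ij}'=g_ig_j\,(w_{ij}+\lambda r_ir_j),\qquad g_i=\bigl(1+\lambda r_i^2/\omega\bigr)^{-1/2}. \tag{3}$$

A synapse needs only its own weight and the states and potentials of its two neurons. The parameters are

$$m=1-2b,\qquad s=m/2,\qquad \eta=m/8,\qquad \lambda=\eta/N, \tag{4}$$

and a small number $\omega\in(0,1/4)$, independent of $N$.

We call $W$ *admissible* if it is symmetric, $0\preceq W\preceq I$, and $w_{ii}=\omega$ for all $i$. The tabula rasa $W=\omega I$ is admissible, and we shall see that (3) preserves admissibility. In particular, the self-couplings never change.

Below, $C_b$ denotes constants depending on $b$ only. Other constants, and the meaning of "$N$ large", may depend on $b$, $\omega$ and $\delta$. Throughout, $N$ is large.

### 2.2. The double dynamics

A *stimulus* with *word* $\xi\in\{-1,1\}^N$ sets the state of the net equal to $\xi$ with each bit reversed independently with probability $b$. A *protocol* chooses the times and the words of the stimuli. Its choices may depend on the entire past, but the noise of each stimulus is drawn afresh.

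Fix a set $H$ of $\lceil3\omega N\rceil$ *holding neurons*, which only a stimulus can switch. In each time step the pair $(W,x)$ changes as follows.

- The weights change according to (3), without exception.
- Simultaneously, every neuron $i\notin H$ with $\gamma_i<0$ reverses its state. If a stimulus arrives, it overrides this update of the neurons.

The *free run* of a stimulus is the trajectory $(W(t),x(t))$ that would follow if no further stimulus came, with time counted from that stimulus. The actual history of the net is a concatenation of initial segments of free runs.

### 2.3. A single time step

Let $W$ be admissible, so that $\|r\|^2\le E\le N$. We split (3) into a learning step and a normalization,

$$W^+=W+\lambda rr^T,\qquad W'=GW^+G,\qquad G=\mathrm{diag}(g_i),$$

and mark the corresponding $A$ and $Q$ in the same way. The *forgetting* in this step is

$$\Lambda:=\sum_i(1-g_i^2)\le\frac{\lambda\|r\|^2}{\omega}\le\frac{\lambda E}{\omega}\le\frac{\eta}{\omega}. \tag{5}$$

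Put $\tilde\lambda=\lambda/(1-\lambda E)$, so that $E+1/\tilde\lambda=1/\lambda$. Completing a square, as in recursive least squares, gives

$$Q^+(y)=Q(y)-\lambda(y\cdot r)^2=\min_{a\in\mathbb R}\bigl[Q(y-ax)+a^2/\tilde\lambda\bigr]. \tag{6}$$

Since $A'=GA^+G+I-G^2$, we also have

$$Q'(y)=Q^+(Gy)+\sum_i(1-g_i^2)y_i^2. \tag{7}$$

These formulas show that $A^+$ and $A'$ are positive semidefinite. So are $W^+$ and $W'$, and $w'_{ii}=\omega$. Hence $W'$ is admissible.

We shall need two more facts about the normalization. As $0\le1-g_i\le1-g_i^2$,

$$\|(I-G)y\|\le\|(I-G)y\|_1\le\Lambda\|y\|_\infty. \tag{8}$$

Furthermore, $A^+x=(1-\lambda E)r$ and

$$(A'-A^+)x=(I-G)W^+x+GW^+(I-G)x. \tag{9}$$

Now let the neuron dynamics reverse $F$ neurons, giving $x'=x+\Delta$. Each of them has $r_ix_i>\kappa$. Thus $a:=-r\cdot\Delta\ge2\kappa F$ and $Q(\Delta)\le4F\le2a/\kappa$. Consequently

$$Q^+(x')=E-2a+Q(\Delta)-\lambda(E-a)^2\le E-\lambda E^2-2a\Bigl(\frac s\kappa-\lambda E\Bigr).$$

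For $\lambda=0$ this is the familiar decrease of energy under parallel dynamics [15]. Our learning rate satisfies $\lambda E\le\eta\le s/(2\kappa)$, so the right-hand side is at most $E-\lambda E^2-2sF$.

By (7) and (8), the new energy $E'=Q'(x')$ is at most $(\sqrt{Q^+(x')}+\Lambda)^2+\Lambda$. Put $E_c=36/\omega^2$ and $\bar E=\max(E,E_c)$. Then $\Lambda+1\le\sqrt{\bar E}$, and with (5) we obtain

$$E'\le E-\lambda E^2-2sF+3\Lambda\sqrt{\bar E},\qquad 3\Lambda\sqrt{\bar E}\le\tfrac12\lambda\bar E^2. \tag{10}$$

### 2.4. A useful property of noisy input

We use Talagrand's inequality [19]. If $f$ is convex and $1$-Lipschitz, and $y$ has independent coordinates in $[-1,1]$, then $f(y)$ differs from its median by $a$ or more with probability at most $4e^{-a^2/16}$. Integrating this bound shows that the median is within $8$ of $\langle f^2\rangle^{1/2}$.

Consider a stimulus $x=m\xi+e$, and condition on the past, which fixes $W$, and on its word $\xi$. The noise $e$ has independent centred coordinates of variance $1-m^2$. Since $\mathrm{tr}\,W^2\le\mathrm{tr}\,W=\omega N$, with probability at least $1-\exp(-cN)$ we have

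$$\|We\|^2\le2\omega N. \tag{11}$$

Next, let $U$ be the span of the eigenvectors of $W$ with eigenvalue above $1/2$. Its dimension is at most $2\omega N$. The vectors supported on $H$ and orthogonal to $U$ therefore form a space of dimension at least $\omega N$. Let $P$ be the orthogonal projection onto this space, and put

$$\beta=(1-m^2)\omega/2,\qquad \nu=1/(\beta N).$$

Then $\langle\|Px\|^2\rangle\ge2\beta N$, so $\|Px\|^2\ge\beta N$ with probability at least $1-\exp(-cN)$.

On that event, set $v=Px/\|Px\|^2$. The component of any $y$ orthogonal to $U$ has squared length at most $2Q(y)$. It follows that

$$\operatorname{supp}v\subset H,\qquad v\cdot x=1,\qquad\|v\|^2\le\nu,\qquad(v\cdot y)^2\le2\nu\,Q(y)\ \text{ for all }y. \tag{12}$$

We call a stimulus *marked* if a vector $v$ satisfying (12) exists.

### 2.5. The cost of a free run

Consider the free run of a marked stimulus. From here on the argument is deterministic. Equation (10) suggests that $E_t$ decays like $1/(\lambda t)$. Inserted in (5), this would bound the total forgetting only by a divergent harmonic series. We shall use $v$ to show that $\|r\|^2$ is of order $E^2/N$, which makes the series converge.

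Because the holding neurons do not move, $v\cdot x(t)=1$ for all $t$. We claim that

$$(v\cdot y)^2\le q_tQ_t(y)\ \text{ for all }y,\qquad\text{where } q_0=2\nu,\quad q_{t+1}=q_t+\tilde\lambda_t+\nu\Lambda_t. \tag{13}$$

For the learning step, write $v\cdot y=v\cdot(y-ax)+a$. The Cauchy–Schwarz inequality and (6) give $(v\cdot y)^2\le(q_t+\tilde\lambda_t)Q_t^+(y)$. For the normalization, write $v\cdot y=v\cdot Gy+v\cdot(I-G)y$ and note that

$$(v\cdot(I-G)y)^2\le\nu\sum_i(1-g_i)^2y_i^2\le\nu\Lambda_t\sum_i(1-g_i^2)y_i^2.$$

A second application of Cauchy–Schwarz, with (7), proves (13).

Taking $y=x(t)$ gives $q_tE_t\ge1$. In particular $E_t>0$. Define

$$D_t=1+(q_t-1/E_t)/\nu,$$

so that $D_t\ge1$ and $D_0\le3$. By (13) the matrix $B=A-vv^T/q$ satisfies $0\preceq B\preceq I$. Hence

$$\|r-v/q\|^2=\|Bx\|^2\le x\cdot Bx=E-1/q\le E^2(q-1/E).$$

Since $\|v/q\|^2\le\nu E^2$, we find

$$\|r(t)\|^2\le2\nu D_tE_t^2. \tag{14}$$

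We divide the run at the first time $t_*$ at which $E_t<N^{1/3}$.

*The first stage.* For $t<t_*$ we have $E_t\ge E_c$, so (10) gives

$$E_{t+1}\le E_t-\tfrac12\lambda E_t^2-2sF_t. \tag{15}$$

Each step obeying (15) increases $1/E_t$ by at least $\lambda/2$. As $1/E_0\ge1/N\ge\lambda/2$,

$$E_t\le\frac{2}{\lambda(t+1)}. \tag{16}$$

In particular $t_*\le2N^{2/3}/\eta$.

To control $D_t$ we use (10) more precisely. We have $1/(E-\lambda E^2)=1/E+\tilde\lambda$ and $E-\lambda E^2\ge7E/8$, and therefore

$$1/E_{t+1}\ge1/E_t+\tilde\lambda_t-4\Lambda_tE_t^{-3/2}.$$

The term $\tilde\lambda_t$ cancels exactly against the one in (13). Using (5) and (14) in the last term, we get

$$D_{t+1}\le D_t\bigl(1+8\lambda\sqrt{E_t}/\omega\bigr)+\Lambda_t. \tag{17}$$

By (16), $\sum_{t<t_*}\lambda\sqrt{E_t}=O(N^{-1/6})$. By (5), (14) and (16),

$$\Lambda_t\le\min\Bigl\{\frac{2}{\omega(t+1)},\ \frac{MD_t}{(t+1)^2}\Bigr\},\qquad M=\Bigl\lceil\frac{8}{\omega\eta\beta}\Bigr\rceil. \tag{18}$$

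For $t<M$ we use the first bound, whose sum is at most $K_0:=2(1+\ln M)/\omega$. For $t\ge M$ we use the second, noting that $\sum_{t\ge M}M/(t+1)^2\le1$. Iterating (17) then gives

$$D_t\le(3+K_0)\exp(1+o(1))\le6K_0\quad(t\le t_*),\qquad\sum_{t<t_*}\Lambda_t\le7K_0.$$

Put $\theta=\sqrt{12K_0\nu}$, which is of order $N^{-1/2}$. By (14), the ratio $\rho_t=\|r(t)\|/E_t$ is at most $\theta$ for $t\le t_*$.

*The second stage.* We show by induction that $\rho_t\le2\theta$, $E_t\le N^{1/3}$ and (16) remain true up to a time $T_N=\exp(c\sqrt N)$.

Assume them at a time $t\ge t_*$. Then $\|r\|\le1$, so no neuron moves, and $\|W^+x\|_\infty\le2$. Write $\tau=\lambda E$, which is $o(1)$. By (5), $\Lambda\le4\theta^2\tau E/\omega\le1$. Equations (8) and (9) give

$$\|r'-(1-\tau)r\|\le3\Lambda.$$

With $y=(I-G)x$, we also have

$$|E'-(1-\tau)E|=|2y\cdot W^+x-y\cdot W^+y|\le5\Lambda.$$

Thus (15) holds at time $t$, and both bounds on the energy persist. Moreover,

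$$\rho_{t+1}\le\frac{(1-\tau)\rho_t+12\theta^2\tau/\omega}{1-\tau-20\theta^2\tau/\omega}\le\rho_t+\frac{13\theta^2\tau}{\omega}.$$

Summing, with $\tau\le2/(t+1)$, gives

$$\rho_{t+1}\le\theta+26\,\theta^2\bigl(1+\ln(t+1)\bigr)/\omega.$$

This is at most $2\theta$ for all $t\le T_N$ if $c$ is small, which completes the induction.

By (15), the forgetting in the second stage is at most

$$\frac{4\theta^2}{\omega}\sum_{t_*\le t\le T_N}\lambda E_t^2\le\frac{8\theta^2N^{1/3}}{\omega}=o(1).$$

Finally, in both stages $\|r(t)\|\le4\theta/(\lambda(t+1))$. This is at most $1$ once $t\ge4\theta/\lambda=O(\sqrt N)$, and then every $\gamma_i\ge\kappa-1=s$. We have proved the following.

**Lemma.** *In the free run of a marked stimulus, (15) and (16) hold for all $t\le T_N$. All stability coefficients are at least $s$ for $C\sqrt N\le t\le T_N$, and*

$$\sum_{t\le T_N}\Lambda_t\le K:=8K_0. \tag{19}$$

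The constant $K$ is of order $\omega^{-1}\ln(1/\omega)$. It depends neither on $N$ nor on the weights at the start of the run.

## 3. Storage and retrieval

We now choose

$$k=\lceil1/\omega\rceil,\qquad\alpha=\omega/K. \tag{20}$$

Call the word $\xi$ of a stimulus *familiar* if at least $k$ of the preceding $\lfloor\alpha N\rfloor$ stimuli had words within Hamming distance $\omega N$ of $\xi$. We assume that the initial weights are admissible and that consecutive stimuli are at most $T_N$ steps apart.

Fix $n$. If $e$ and $e'$ are the noise vectors of two different stimuli, then $\|e\|^2,\|e'\|^2\le4N$. Hoeffding's inequality, applied to the later one given the past, shows that

$$|e\cdot e'|\le N/k \tag{21}$$

except with probability $2\exp(-N/(8k^2))$.

A union bound and section 2.4 now show that the following event has probability at least $1-\exp(-cN)$: the $n$th stimulus and its at most $\lfloor\alpha N\rfloor$ immediate predecessors are all marked, all satisfy (11), and pairwise satisfy (21). We work on this event.

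### 3.1. Storage of noisy patterns

Suppose that the $n$th stimulus arrives at time $t$ and that its word $\xi$ is familiar. Let $t_1<\dots<t_k$ be the times of $k$ stimuli that make it so. In this subsection time is not restarted. By (19) and (20), the total forgetting since $t_1$ is

$$\Lambda_{\rm tot}=\sum_{t_1\le u<t}\Lambda_u\le K\alpha N=\omega N. \tag{22}$$

We bound the energy of $\xi$ by following it backwards in time. Put $a_u=1/(km)$ for $u\in\{t_1,\dots,t_k\}$ and $a_u=0$ otherwise, and define

$$y_t=\xi,\qquad y_u=G_uy_{u+1}-a_ux(u).$$

All these vectors satisfy $\|y_u\|_\infty\le1+1/m\le2/m$. By (6) and (7),

$$Q_{u+1}(y_{u+1})\le Q_u(y_u)+a_u^2/\lambda+4\Lambda_u/m^2. \tag{23}$$

The states at all other times, including every wrong response of the net, enter this inequality only through the normalization.

Without normalization, $y_{t_1}$ would equal $\bar y=\xi-(km)^{-1}\sum_jx(t_j)$. The difference is

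$$y_{t_1}-\bar y=-\sum_u(I-G_u)y_{u+1}.$$

Its $\ell^1$ norm is at most $2\Lambda_{\rm tot}/m$ by (8), and its $\ell^\infty$ norm is at most $4/m$. Its squared length is therefore at most $8\Lambda_{\rm tot}/m^2$. Summing (23) and using $Q_{t_1}(y)\le\|y\|^2$, we get

$$Q_t(\xi)\le2\|\bar y\|^2+\frac{N}{\eta km^2}+\frac{20\Lambda_{\rm tot}}{m^2}.$$

Write $x(t_j)=m\xi^j+e^j$. Familiarity gives $\|\xi-k^{-1}\sum_j\xi^j\|^2\le4\omega N$, and (21) gives $\|k^{-1}\sum_je^j\|^2\le5N/k$. Together with (20) and (22), these yield

$$Q_t(\xi)\le C_b\,\omega N. \tag{24}$$

The word thus has low energy, although the net has been shown only noisy versions of it.

### 3.2. Retrieval of a familiar pattern

Restart time at the $n$th stimulus, $x(0)=m\xi+e$. The vector of potentials is

$$h=sx(0)+Wx(0)=m\xi+sx(0)+(We-mA\xi).$$

Since $s=m/2$, a neuron $i\notin H$ takes the value $\xi_i$ in the first step whenever $|(We-mA\xi)_i|<m/2$. Using $\|A\xi\|^2\le Q(\xi)$, (11) and (24), we find

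$$d(x(1),\xi)\le|H|+4m^{-2}\|We-mA\xi\|^2\le C_b\,\omega N. \tag{25}$$

By (5)–(8), the energy after this step satisfies

$$E_1\le2Q_0(x(1))+2\Lambda_0^2+\Lambda_0\le4Q_0(\xi)+16\,d(x(1),\xi)+O(1)\le C_b\,\omega N.$$

According to (15), each later reversal of a neuron lowers the energy by at least $2s$. Hence

$$d(x(t),\xi)\le d(x(1),\xi)+\frac{E_1}{2s}\le C_b\,\omega N\qquad(1\le t\le T_N). \tag{26}$$

This is at most $\delta N$ if $\omega\le\delta/C_b$.

### 3.3. The response to a new pattern

Suppose instead that the $n$th word is drawn uniformly, independently of the past. Then $x(0)$ is uniform. As in (11), $\|Wx(0)\|^2\le2\omega N$ with probability at least $1-\exp(-cN)$.

Put $a_0=1$ and $a_{t+1}=(1-\lambda E_t)a_t$, and let $R_t=\|r(t)-a_tx(t)\|$. Then $R_0=\|Wx(0)\|$. A neuron that reverses has $r_ix_i-a_t>s$, so $F_t\le R_t^2/s^2$. In the notation of section 2.3,

$$r'-a_{t+1}x'=(A^+x-a_{t+1}x)+(A'-A^+)x+(A'-a_{t+1}I)\Delta.$$

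The first term has norm at most $R_t$. Hence $W^+x$ is within $R_t$ of $(1-a_{t+1})x$, and by (8) and (9) the second term has norm at most $R_t+2\Lambda_t$. The third has norm at most $2\sqrt{F_t}$. It follows that

$$R_{t+1}\le(2+2/s)R_t+2\eta/\omega.$$

Let $t_0=\lceil2/(s\eta\delta)\rceil$, which does not depend on $\omega$. For large $N$, the number of reversals before $t_0$ is at most

$$4t_0s^{-2}(2+2/s)^{2t_0}\,\omega N,$$

which is below $\delta N/2$ if $\omega$ is small enough. By (15) and (16), the number of reversals between $t_0$ and $T_N$ is at most $E_{t_0}/(2s)\le\delta N/2$.

Combining this with (26) and the Lemma, we reach our main result.

**Theorem 1.** *Let $0<b<1/2$ and $0<\delta<1$. For every sufficiently small $\omega>0$ there are positive constants $k,\alpha,c,C$ such that the following holds for all large $N$. Let the net of section 2.2 start from any admissible weights, under any protocol in which consecutive stimuli are at most $T_N=\exp(c\sqrt N)$ steps apart. For each $n$, with probability at least $1-\exp(-cN)$, the free run of the $n$th stimulus has these properties.*

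1. *For $C\sqrt N\le t\le T_N$, the state is a fixed point with all $N$ stability coefficients positive.*
2. *If the word $\xi$ of the stimulus is familiar, then $d(x(t),\xi)\le\delta N$ for $1\le t\le T_N$.*
3. *If the word is drawn uniformly and independently of the past, then $d(x(t),x(0))\le\delta N$ for $0\le t\le T_N$.*

*For properties 1 and 2 alone, at fixed $b$, one may take $\omega$ of order $\delta$, $k$ of order $1/\delta$, and $\alpha$ of order $\delta^2/\ln(2/\delta)$.*

For example, let any $p\le\alpha N/k$ words be presented cyclically to a tabula rasa. After $k$ rounds every word is familiar, and the failure bound per presentation stays the same for the rest of the life of the net. A word may also change by $\omega N/k$ bits in each round. Its fixed point then follows it, however far it travels.

The theorem also answers, for this net, the question in [1] of how old and new patterns are told apart. Take $\delta<b/3$. With high probability the net alters a stimulus with a familiar word in more than $bN/2$ places, and a new random one in fewer than $bN/3$ places.

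### 3.4. A network without holding neurons

The holding neurons were needed only for the Lemma. If $H$ is empty, (10) still applies. The bound (16) then holds as long as the energy stays above $E_c$. Once the energy has fallen below $E_c$ it never exceeds $2E_c$, since it decreases above $E_c$ and can rise by at most $\lambda E_c^2/2$ in a step. Thus

$$E_t\le\frac2{\lambda(t+1)}+2E_c.$$

By (5), a free run of $\ell\le N$ steps causes forgetting of at most $K'(1+\ln\ell)$, where $K'=2(1+E_c)/\omega$. With $\alpha=\omega/K'$, this takes the place of (19) in (22). Summing (10) shows that there are at most $E_1/(2s)+O(1)$ reversals between times $1$ and $N$, which gives (26) for these times. The rest of sections 3.1 and 3.2 is unchanged.

**Theorem 2.** *Let $0<b<1/2$ and $0<\delta<1$, and let $H$ be empty. For every sufficiently small $\omega>0$ there are positive constants $k,\alpha,c$ such that, for large $N$, any admissible initial weights, any protocol and any $n$, the following holds with probability at least $1-\exp(-cN)$. Suppose that $k$ earlier stimuli had words within distance $\omega N$ of the $n$th word $\xi$. Suppose also that the intervals $\ell_j$ between consecutive stimuli, from the first of these up to the $n$th, satisfy*

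$$\ell_j\le N,\qquad\sum_j(1+\ln\ell_j)\le\alpha N.$$

*Then the free run of the $n$th stimulus satisfies $d(x(t),\xi)\le\delta N$ for $1\le t\le N$.*

The memory is therefore still extensive when the mean interval is bounded. It is of order at least $N/\ln N$ for arbitrary intervals up to $N$.

### 3.5. Comparison with other learning rules

*An upper bound for every rule.* Consider any net whose neurons are threshold functions of the state. Train it on $p$ independent uniform words, and then present one of them, chosen uniformly.

We may draw a test stimulus $x^\mu$ for each word in advance. For fixed $i$, the pairs $(x^\mu,\xi_i^\mu)$ are independent and identically distributed. Given $x^\mu$, the bit $\xi^\mu_i$ equals $x^\mu_i$ with probability $1-b$, so every fixed predictor of it errs with probability at least $b$.

Threshold functions have Vapnik–Chervonenkis dimension $N+1$. The expected largest deviation between their empirical and true error rates is therefore at most $C\sqrt{N/p}$, with $C$ universal [20, section 8.3]. The expected fraction of errors after the first step is thus at least

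$$b-C\sqrt{N/p}.$$

For $\delta<b$ and fixed $k$, no learning rule can give property 2 with $\alpha N$ replaced by a quantity of larger order.

*The post-synaptic factor alone.* Take rule (2) for $i\ne j$, starting from $W=0$, with $\lambda=\eta/N$, any fixed $0<\eta\le1$ and any $s\ge0$. Let $\xi=(1,\dots,1)$, and let $\xi'$ differ from it at $\lfloor mN/10\rfloor$ sites. Their overlap tends to $\chi=1-m/5$. At consecutive times present $\xi$ a total of $k$ times, then $\xi'$ a total of $k'$ times, and then $\xi$ once more.

For fixed $k$ and $k'$, the overlaps of distinct stimuli tend to $m^2$ for equal words and to $m^2\chi$ for different words. Up to an error $o(1)$ in probability, uniformly in $i$, the field $(Wx)_i$ is then a number $X_i$ on a stimulus of $\xi$ and a number $Y_i$ on a stimulus of $\xi'$. A presentation of $\xi$ adds $\eta m^2(x_i-X_i)$ to $X_i$, and $\chi$ times this amount to $Y_i$. For $\xi'$ the roles are exchanged.

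After the first $k$ stimuli, $|X_i|\le1$ and $Y_i=\chi X_i$. During the next $k'$, the field $Y_i$ stays in $[-1,1]$, while $X_i-\chi Y_i$ is constant and at most $1-\chi^2\le\chi m/2$.

Where $\xi'_i=-1$, the mean of $Y_i$ tends to $-m$ as $k'$ grows. Fix $k'$ so that it is at most $-0.9m$. Markov's inequality for $1+Y_i$ shows that $Y_i<-0.6m$ with probability at least $0.3m$, and then $X_i<-0.1\chi m$. If the last stimulus has a wrong bit at such a site, the bit stays wrong. By the law of large numbers, the fraction of errors after the first step is at least

$$0.03\,bm^2-o(1)$$

with probability tending to one. For smaller $\delta$, rule (2) therefore violates property 2, whatever $k$ is.

*Hebb's rule.* Take $w'_{ij}=(1-\varepsilon)w_{ij}+\varepsilon x_ix_j/N$ for $i\neq j$, with any $0<\varepsilon<1$. Present $p$ independent uniform words cyclically, each followed by one free step, where $p$ is odd and $64/m^2<p\le N$. Let there be no holding neurons, and let the self-coupling lie in $[0,1/p]$. Let $z$ be the bitwise majority of the words, and start from $w_{ij}=z_iz_j/N$, the limit of a long rest in the state $z$.

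By Khintchine's inequality, the overlap of a stimulus with $z$ has mean at least $m/\sqrt{2p}$. Hoeffding's inequality then shows that, except with probability $n^2\exp(-m^2N/(512p))$, two things hold for the first $n$ stimuli. Each has overlap at least $m/(2\sqrt p)$ with $z$, and any two with different words have overlap at most $m/(16\sqrt p)$ in absolute value.

The state $u$ steps in the past enters the weights with coefficient $\varepsilon(1-\varepsilon)^{u-1}$. If all earlier responses were $z$, then $z$ has total coefficient at least $1/2$. Earlier stimuli of the current word have total coefficient at most $1/(2p)$. The potentials on the current stimulus therefore obey

$$z_ih_i\ge\frac m{4\sqrt p}-\frac m{16\sqrt p}-\frac1{2p}-\frac1p>0.$$

By induction, the net answers all $n$ stimuli with $z$. With a fixed number of words, a Hebbian net can thus stay captured by its own response for an exponentially long time. Under rule (3), $k$ presentations of a word suffice from any admissible weights.

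## 4. Conclusions

A net with the local rule (3) needs no separate retrieval phase. It extracts order $N$ arbitrary words from noisy examples, recalls them to any prescribed accuracy, and reacts differently to new random words, while learning from every state it visits. The reason is that learning from itself harms a stored word only through the normalization, and this harm is bounded for each free run.

The result has limits. It concerns a fully connected symmetric net, random bit errors and approximate recall, and we have not optimized the constants. We do not know whether the logarithm in Theorem 2 can be removed without holding neurons. Section 3.5 shows that rule (2) lacks our guarantee for correlated words, but it does not decide how that rule behaves under prolonged double dynamics with independent words.

## References

[1] Heerema M and van Leeuwen W A 2000 A recurrent neural network with ever changing synapses, arXiv:cond-mat/0002360

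[2] Heerema M and van Leeuwen W A 1999 Derivation of Hebb's rule, arXiv:cond-mat/9901264

[3] van Leeuwen W A and Wemmenhove B 2002 Learning by a neural net in a noisy environment: the pseudo-inverse solution revisited, arXiv:cond-mat/0205550

[4] Newman C M 1988 *Neural Networks* **1** 223

[5] Komlós J and Paturi R 1988 *Neural Networks* **1** 239

[6] Diederich S and Opper M 1987 *Phys. Rev. Lett.* **58** 949

[7] Benedetti M, Dotsenko V, Fischetti G, Marinari E and Oshanin G 2026 Inferring concepts from noisy examples in Hopfield-like neural networks, arXiv:2602.01393

[8] Dabagia M, Papadimitriou C H and Vempala S S 2022 Assemblies of neurons learn to classify well-separated distributions, *Proc. Conference on Learning Theory*

[9] Dong D W and Hopfield J J 1992 *Network* **3** 267

[10] Penney R W, Coolen A C C and Sherrington D 1993 *J. Phys. A* **26** 3681

[11] Clark D G and Abbott L F 2023 Theory of coupled neuronal-synaptic dynamics, arXiv:2302.08985

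[12] Del Gaudio M, Ghimenti F and Ganguli S 2025 Short-term plasticity recalls forgotten memories through a trampoline mechanism, preprint

[13] Hara Y and Kabashima Y 2026 DMFT analysis of Hopfield network with plasticity, arXiv:2605.22254

[14] Greville T N E 1960 *SIAM Rev.* **2** 15

[15] Personnaz L, Guyon I and Dreyfus G 1986 *Phys. Rev. A* **34** 4217

[16] Kohonen T and Oja E 1976 *Biol. Cybern.* **21** 85

[17] Oja E 1982 *J. Math. Biol.* **15** 267

[18] Storkey A 1997 Increasing the capacity of a Hopfield network without sacrificing functionality, *Proc. ICANN'97*

[19] Talagrand M 1996 A new look at independence, *Ann. Probab.* **24** 1

[20] Vershynin R 2018 *High-Dimensional Probability* (Cambridge: Cambridge University Press)
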